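# A SHORT PROOF OF POTENTIAL REDUCTION FOR THE CENTERED PROJECTIVE ALGORITHM

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Todd and Ye on their centered projective algorithm for linear programming, with the original constants. From a strictly feasible, approximately centered primal-dual pair, the algorithm with step size $1/15$ stays approximately centered and lowers its potential function by at least $1/9$ per iteration. A step replaces the normalized vector of complementary products by a convex combination of itself and a vector close to the vector of ones. Both conclusions then follow from convexity, and no second-order estimate of the potential function is needed.

*Key words.* Linear programming, projective algorithms, potential functions, convexity.

## 1. Introduction.

Consider the linear programming problem

$$
(P)\qquad \min g^{\mathrm T}x,\qquad Ax=Ah,\qquad x\ge 0,
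$$

with $g,h,x\in R^n$. Todd and Ye [11] gave a primal-dual algorithm for $(P)$ that combines a potential function in the style of Karmarkar [1] with the $O(\sqrt n\,L)$ iteration bound of path-following methods. Their Theorem 1 says that, from an approximately centered start, a fixed step both preserves approximate centering and reduces the potential by $1/9$. Two kinds of argument are in use for statements of this type.

(i) Path-following analyses, such as those of Kojima, Mizuno and Yoshise [3] and Monteiro and Adler [8], track the products $x_js_j$ of primal variables and dual slacks. Mehlhorn and Saxena [6] and Lee and Vempala [5] give short versions. These arguments control centering and the duality gap.

(ii) Potential-reduction analyses, such as those of Kojima, Mizuno and Yoshise [4] and Ye [13], bound the potential by its linearization plus a quadratic remainder, and then estimate both terms. See also Wright [12], Mizuno, Kojima and Todd [7, as quoted in 9], and Schork and Gondzio [9].

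The proof in [11] runs one argument of each kind. For the second, it computes a directional derivative, expands the logarithm in a series, and bounds the remainder in two cases.

We show that the second argument can be dropped. The identity that yields centering also yields the potential reduction, once it is read as a convex combination. All we need to know about the logarithm is that it is concave and satisfies $\ln u\le u-1$.

Several ingredients are not new. The splitting of the potential into a gap term and a centering term goes back to Tanabe [10] and to [11]; see also Kojima, Megiddo, Noma and Yoshise [2]. Our identities (4.1) and (4.2) are forms of (7.2)–(7.4) in [11], and our centering argument is essentially the one given there. The $\ell_1$ bound on the product of two orthogonal vectors is standard, and appears for instance in Karrenbauer's argument in [6]. What we have not seen elsewhere is the convexity step (4.3), which replaces all of (ii). No result of these papers is assumed below.

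In §2 we set up the problems, the potential function and the scaling. §3 states the algorithm, the theorem and a single lemma, and §4 gives the proofs. §5 comments on the constants and on the search direction.

## 2. Potential function and scaling.

Let $B$ be a matrix whose null space is the orthogonal complement of that of $A$. As in [11], the dual of $(P)$ is written

$$
(D)\qquad \min h^{\mathrm T}s,\qquad Bs=Bg,\qquad s\ge0 .
$$

For feasible $x$ and $s$ we have $(x-h)^{\mathrm T}(s-g)=0$, so the duality gap $g^{\mathrm T}x+h^{\mathrm T}s-g^{\mathrm T}h$ equals $x^{\mathrm T}s$. The pair $(x,s)$ is *strictly feasible* if it is feasible and all its components are positive.

Products and powers of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. With a strictly feasible pair we associate

$$
\zeta:=x^{\mathrm T}s/n,\qquad w:=xs/\zeta,\qquad v:=w^{1/2}. \tag{2.1}
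$$

Thus $e^{\mathrm T}w=v^{\mathrm T}v=n$. The pair is *approximately centered* if $\|w-e\|\le\alpha$, where $\alpha$ is a parameter.

The potential function, denoted $\phi(x,s,1)$ in [11], is

$$
\begin{aligned}
\phi(x,s)&:=(n+\rho)\ln x^{\mathrm T}s-\sum_j\ln x_js_j\\
&\phantom{:}=\rho\ln\zeta+G(w)+(n+\rho)\ln n,
\end{aligned} \tag{2.2}
$$

where $G(u):=-\sum_j\ln u_j$. The function $G$ is convex on the positive orthant. Applying $\ln r\le r-1$ to $r=u_j$ and to $r=1/u_j$ gives

$$
n-e^{\mathrm T}u\;\le\; G(u)\;\le\;\sum_j\frac{1-u_j}{u_j}\qquad(u>0). \tag{2.3}
$$

In particular, $G(w)\ge0$.

Finally, let $\Omega:=\operatorname{diag}\big((x_j/s_j)^{1/2}\big)$, $\bar A:=A\Omega$ and $\bar B:=B\Omega^{-1}$. Then

$$
x=\sqrt\zeta\,\Omega v,\qquad s=\sqrt\zeta\,\Omega^{-1}v .
$$

The null spaces of $\bar A$ and $\bar B$ are the images of those of $A$ and $B$ under $\Omega^{-1}$ and $\Omega$, so they too are orthogonal complements. We write $P_{\bar A}$ and $P_{\bar B}$ for the orthogonal projections onto them.

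## 3. The algorithm.

Given a strictly feasible pair $(x,s)$, set

$$
f:=v^{-1}-(1+\psi)v,\qquad p:=P_{\bar A}f,\qquad q:=P_{\bar B}f, \tag{3.1}
$$

and move to

$$
x^+:=\sqrt\zeta\,\Omega(v+\beta p),\qquad s^+:=\sqrt\zeta\,\Omega^{-1}(v+\beta q). \tag{3.2}
$$

This is the iteration defined by (5.13), (6.2) and (6.3) of [11], where $v$ is called $\tilde e$. Repeating it from $(x^0,s^0)$ produces pairs $(x^k,s^k)$. Superscripts on $\zeta$ and $w$ indicate the pair from which they are formed.

**THEOREM 1** (Todd and Ye). *Let*

$$
\rho=\frac{2n+2}{2n+1}\sqrt n,\qquad \psi=\frac2{\sqrt n},\qquad \alpha=\frac13,\qquad \beta=\frac1{15}.
$$

*If $(x^0,s^0)$ is strictly feasible and $\|w^0-e\|\le\alpha$, then for every $k\ge0$ the pair $(x^k,s^k)$ is well defined and strictly feasible,*

$$
\|w^k-e\|\le\alpha, \tag{3.3}
$$

*and*

$$
\phi(x^{k+1},s^{k+1})\le\phi(x^k,s^k)-\tfrac19 . \tag{3.4}
$$

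**COROLLARY 1.** *Under the same hypotheses, $(x^k)^{\mathrm T}s^k\le2^{-L}(x^0)^{\mathrm T}s^0$ whenever $L\ge0$ and $k\ge6\sqrt n\,L$.*

Both statements come from the following description of one step. Here $\|\cdot\|_1$ is the $\ell_1$ norm.

**LEMMA 1.** *With the parameters of Theorem 1, let $(x,s)$ be strictly feasible with $\|w-e\|\le1/3$. Then $(x^+,s^+)$ is strictly feasible, $\zeta^+=(1-\beta\psi)\zeta$, and*

$$
w^+=(1-t)w+tz \tag{3.5}
$$

*for a scalar $t$ and a vector $z$ with $0<t\le1/13$ and $\|z-e\|_1\le1/6$.*

## 4. Analysis.

**PROOF OF LEMMA 1.** The vectors $p$ and $q$ are orthogonal and sum to $f$. The same is true of $v^{-1}-v$ and $-\psi v$, because $v^{\mathrm T}v^{-1}=n=v^{\mathrm T}v$. Since each $w_j\ge2/3$,

$$
\|p\|^2+\|q\|^2=\|f\|^2=\sum_j\frac{(1-w_j)^2}{w_j}+n\psi^2\le\frac16+4<5. \tag{4.1}
$$

So $(\beta p_j)^2$ and $(\beta q_j)^2$ are less than $1/45$, while $v_j^2\ge2/3$. Hence $x^+$ and $s^+$ are positive. They satisfy the equality constraints because $\bar Ap=0$ and $\bar Bq=0$.

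Put $z:=e+\beta pq$. Then $e^{\mathrm T}z=n$ by orthogonality, and $|p_jq_j|\le(p_j^2+q_j^2)/2$ gives $\|z-e\|_1\le5\beta/2=1/6$. Using $vf=e-(1+\psi)w$, we obtain

$$
x^+s^+/\zeta=w+\beta vf+\beta^2pq=(1-\beta\psi-\beta)\,w+\beta z. \tag{4.2}
$$

Averaging the components shows that $\zeta^+/\zeta=1-\beta\psi$. Dividing (4.2) by this number gives (3.5) with $t=\beta/(1-\beta\psi)=1/(15-\psi)$, and $0<t\le1/13$ because $\psi\le2$. ∎

**PROOF OF THEOREM 1.** By induction, it is enough to treat one step from a pair as in Lemma 1. The vectors $w$ and $z$ both lie in the Euclidean ball of radius $1/3$ about $e$. By (3.5) so does $w^+$, which proves (3.3).

Next, each $z_j\ge5/6$, so (2.3) gives $G(z)\le\frac65\|z-e\|_1\le\frac15$. Since $G$ is convex and $G(w)\ge0$,

$$
G(w^+)\le(1-t)G(w)+tG(z)\le G(w)+\frac1{65}. \tag{4.3}
$$

Also $\rho\psi>2$, so $\rho\ln(1-\beta\psi)\le-\beta\rho\psi<-2/15$. By (2.2),

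$$
\phi(x^+,s^+)-\phi(x,s)=\rho\ln(1-\beta\psi)+G(w^+)-G(w)<-\frac2{15}+\frac1{65}<-\frac19 ,
$$

which proves (3.4). ∎

**PROOF OF COROLLARY 1.** By Lemma 1, $\zeta^k/\zeta^0=(1-\beta\psi)^k\le\exp\big(-2k/(15\sqrt n)\big)$. For $k\ge6\sqrt n\,L$ this is at most $\exp(-4L/5)\le2^{-L}$. ∎

## 5. Discussion.

The remarks in this section are not needed for the proofs above.

One might try to avoid (4.3) by bounding $G$ over the whole set of approximately centered vectors $w$. That cannot give the stated constant. For $n\ge2$ this set contains $e$, where $G=0$, and also $e+(a,-a,0,\dots,0)^{\mathrm T}$ with $a^2=1/18$, where $G>1/18$. The decrease in the gap term tends to $2/15$ as $n$ grows, and $2/15-1/18<1/9$. Convexity succeeds because it multiplies the possible loss by the small weight $t$.

The value $\alpha=1/3$ plays only a small role. We needed $\alpha^2/(1-\alpha)\le1$ in (4.1), $1-\alpha>1/45$ for positivity, and $\alpha\ge1/6$ to place $z$ in the ball. Thus the same proof gives Theorem 1 for every $\alpha\in[1/6,3/5]$, with the other constants unchanged. It does rely on centering, and so it does not replace the analyses in [4] and [13], which allow iterates far from the central path.

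Theorem 1 takes the direction (3.1) as given. In [11] that direction is derived as a projected gradient in projective space, by way of an explicit projection matrix. This interpretation can also be checked directly. After scaling and homogenizing, the current point is $r:=(v,v,1)$, and the constraints define the subspace

$$
K:=\{(p',q',0)+\tau r:\ \bar Ap'=0,\ \bar Bq'=0,\ \tau\in R\}.
$$

The homogeneous potential is $\phi(x,s)-2\rho\ln\tau$. Its gradient at $r$ is $\gamma:=(c,c,-2\rho)$, where $c:=(1+\rho/n)v-v^{-1}$.

Let $\lambda:=\rho/(n+1)$ and $d:=(p,q,0)+\lambda r\in K$. The parameters of Theorem 1 satisfy $\psi=\rho/n+\lambda$, so $c+\lambda v=-f$ and

$$
d+\gamma=(-q,\,-p,\,\lambda-2\rho).
$$

This vector is orthogonal to each $(p',q',0)\in K$. Its inner product with $r$ is $-v^{\mathrm T}f+\lambda-2\rho=n\psi+\lambda-2\rho=0$. Hence $d$ is the projection of $-\gamma$ onto $K$. Since $d$ and $(p,q,0)$ differ by a multiple of the current point, they determine the same direction in projective space.
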